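\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rJ}{\mathrm{J}}
\newcommand{\rK}{\mathrm{K}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\Hubs}{\mathcal{H}}
\newcommand{\Ord}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp limits to spite on unweighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social network can promote cooperation, but it can also promote spite, in which individuals pay to harm their neighbors. Under weak selection, the effect of any given network is measured by a computable structure coefficient $\sigma$, with $\sigma<1$ indicating that spite can evolve \cite{Tarnita,Allen}. The formula does not reveal how unfavorable a large network can be. Here we answer this question for Death-Birth updating with averaged payoffs, on connected unweighted graphs without self-loops. We prove that a graph with at least $\binom n2$ edges, $n\geq 3$, has $\sigma\geq 1-2/n$, with equality only for the complete graph on $n$ vertices. In a population of size $N\geq 4$, spite therefore requires a harm-to-cost ratio above $\sqrt{2N}-1$. The order $\sqrt N$ is best possible: it is attained by a small clique joined to a large star, whereas the well-mixed population requires a ratio above $N-1$. The restriction to unweighted graphs matters. If ties may differ in strength by any fixed factor greater than two, spite can evolve at a bounded ratio in arbitrarily large populations.
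\end{abstract}

Who meets whom can decide which social behaviors spread. In evolutionary graph theory \cite{Lieberman}, the best-known instance is that sparse networks help cooperators \cite{Ohtsuki}. Networks can also work in the opposite direction. When the recipients of an action are mostly competitors of the actor, selection can reward costly harm. Such behavior has long been associated with small populations \cite{Hamilton}. We follow the graph literature in calling it spite on the basis of its payoffs; a stricter definition is discussed in Ref.~\cite{Patel}.

Consider a population on a connected graph with $N$ vertices and $M$ edges. Each individual plays a game
\begin{equation}
\label{eq:game}
\bordermatrix{ & \A & \B\cr \A & a & b\cr \B & c & d}
\end{equation}
with its neighbors and receives the average payoff. Under Death-Birth updating and weak selection, A is favored over B if $\sigma a+b>c+\sigma d$, where the structure coefficient $\sigma$ depends only on the graph \cite{Tarnita}. In the donation game, an actor pays $c>0$ to change its partner's payoff by $b$. The outcome then depends on the critical ratio $(b/c)^*=(\sigma+1)/(\sigma-1)$. If $\sigma<1$ this ratio is negative, and spite ($b<0$) is favored once $|b|/c$ exceeds its absolute value.

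Allen, Lippner, Chen, Fotouhi, Momeni, Yau and Nowak \cite{Allen} expressed $\sigma$, for every weighted graph, through the meeting times of random walks. They gave the bound $\sigma>0$ for $N\geq3$, and asked whether $\sigma$ can approach $0$, so that $(b/c)^*$ approaches $-1$. Their bound does not improve with population size. It leaves open whether mild spite can evolve in a very large network, even an unweighted one.

Size-dependent bounds are available for special structures. For regular graphs \cite{Taylor,Chen}, and more generally for graphs with equal weighted degrees \cite{Isothermal}, the known formulas give $\sigma\geq 1-2/N$. This is the value for the well-mixed population, which has $(b/c)^*=-(N-1)$. The mean-field approximation for heterogeneous graphs \cite{Community}, combined with de Caen's inequality for degrees \cite{deCaen}, predicts the same floor. Fotouhi et al.~\cite{Conjoining} solved many families assembled from cliques and stars. They found spite on single cliques and rich clubs, and showed that joining such groups tends to restore cooperation. These results suggest that no unweighted network is worse than the well-mixed population of the same size.

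Here we show that the well-mixed population is indeed extremal, but among graphs with the same number of \emph{edges}. Let
\begin{equation}
\label{eq:r}
r=\frac{\sqrt{8M+1}-1}{2},
\end{equation}
which is the degree that a complete graph with $M$ edges would have. Our main result (Theorem \ref{thm:main}) is that every connected unweighted graph without self-loops and with $M\geq3$ satisfies
\begin{equation}
\label{eq:main}
\sigma\;\geq\;\frac{r-1}{r+1}.
\end{equation}
Equality holds if and only if the graph is complete. Thus spite can be favored only if $|b|/c>r$. No assumption is made on degrees, clustering or mixing time. For this class of graphs, the question of Ref.~\cite{Allen} has a negative answer in a strong form: the negative values of $(b/c)^*$ move off to $-\infty$ as the population grows. (The quantity $r$ also appears in Stanley's bound on the spectral radius \cite{Stanley}, which our proof does not use.)

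Inequality \eqref{eq:main} applies to every game \eqref{eq:game}. Label the strategies so that $a\geq d$. If A is favored in a well-mixed group of $n\geq3$ individuals, then it is favored on every such graph with at least $\binom n2$ edges. In particular, a strategy that is both efficient ($a\geq d$) and risk-dominant ($a+b>c+d$) is favored on all but finitely many of these graphs (Corollary \ref{cor:games}).

For a fixed number of \emph{individuals}, the well-mixed population is far from extremal. Place about $6\sqrt N$ individuals in a clique, arrange all others in a star, and join the center of the star to the clique by one edge. We prove (Theorem \ref{thm:cliquestar}) that this graph has
\begin{equation}
\label{eq:example}
\left(\frac bc\right)^*\sim-\frac{126}{13}\sqrt N \qquad (N\to\infty).
\end{equation}
The clique contains a vanishing fraction of the population but most of the edges, and its tendency toward spite prevails. The mean degree tends to $38$, whereas a regular graph needs degree above $N/2$ to favor spite. Let $\sigma_{\min}(N)$ be the least structure coefficient of a connected unweighted graph on $N$ vertices without self-loops. Together, \eqref{eq:main} and \eqref{eq:example} determine the order of its distance from $1$:
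\begin{equation}
\label{eq:order}
\frac{13/63-o(1)}{\sqrt N}\;\leq\;1-\sigma_{\min}(N)\;<\;\frac{\sqrt2}{\sqrt N}.
\end{equation}

One might expect spite to disappear in any large population with ties of comparable strength. This is false. For every $\Lambda>2$, there are arbitrarily large graphs with edge weights $1$ and $\Lambda$ on which $(b/c)^*$ converges to a finite negative number (Theorem \ref{thm:fan}). For example, the large ``ceiling fan'' of Ref.~\cite{Allen} supports cooperation for $b/c>8$. Tripling the weights at its hub changes the limiting ratio to $-1152/19$.

The proof of \eqref{eq:main} writes the quantity of interest as a sum of vertex scores, weighted by the remeeting times of random walks. Only hubs, meaning vertices of degree above $r$, can have negative scores. The difficulty is that remeeting times depend on the whole graph and can differ by orders of magnitude, which is also why the mean-field prediction fails. We show that the remeeting time at a vertex is at least a definite fraction of the average over its neighbors. This allows each hub to draw on the positive scores around it, in the manner of a discharging argument in graph theory. An edge-by-edge calculation shows that the amount drawn is always enough.

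In summary, under Death-Birth updating and weak selection, the number of links limits how strongly an unweighted network can work against cooperation. Two quantitative questions remain. We have not determined the leading constant in \eqref{eq:order}, and we do not know whether spite disappears in large populations when weights vary by a factor $1<\Lambda\leq2$.

\appendix

\section{Model and notation}
\label{sec:model}

\subsection{Graph}

All graphs are finite, undirected and connected, with $N\geq3$ vertices and no self-loops. We write $i\sim j$ for adjacency and $w_{ij}$ for edge weights. Except in Section \ref{sec:fan}, every edge has weight $1$; the facts quoted in the present section hold for arbitrary weights. Set
\[
k_i=\sum_j w_{ij},\qquad W=\sum_i k_i,\qquad \pi_i=\frac{k_i}{W},\qquad p_{ij}=\frac{w_{ij}}{k_i},\qquad p_i=\sum_j p_{ij}p_{ji}.
\]
For a function $f$ on the vertices, let $(Pf)_i=\sum_jp_{ij}f_j$. On an unweighted graph, $W=2M$ and $k_ip_i=\sum_{j\sim i}1/k_j$.

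\subsection{Coalescence times}

The coalescence times $\tau_{ij}=\tau_{ji}\geq0$ are the unique solution of $\tau_{ii}=0$ and
\begin{equation}
\label{eq:recur}
2\tau_{ij}=2+\sum_v p_{iv}\tau_{vj}+\sum_v p_{jv}\tau_{iv}\qquad(i\neq j).
\end{equation}
The remeeting time at $i$ is $\tau_i=1+\sum_jp_{ij}\tau_{ij}$, and $P\tau$ refers to the function $i\mapsto\tau_i$. Let $t_n=\sum_{i,j}\pi_ip^{(n)}_{ij}\tau_{ij}$, where $p^{(n)}_{ij}$ is the $n$-step transition probability. We use three identities from \cite[Appendix D.4]{Allen}:
\begin{gather}
\label{eq:t}
t_2=\sum_i\pi_i\tau_i-2,\qquad t_3-t_1=\sum_i\pi_i\tau_ip_i-2,\\
\label{eq:kac}
\sum_i\pi_i^2\tau_i=1.
\end{gather}
By \cite[Appendix D.5]{Allen}, $\tau_{ij}$ is also the expected time for which $i$ and $j$ hold different types, in the neutral process started from one uniformly placed mutant. If $i$ and $j$ differ, any vertex $v$ differs from one of them. Hence
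\begin{equation}
\label{eq:triangle}
\tau_{ij}\leq\tau_{iv}+\tau_{vj}.
\end{equation}

\subsection{Conditions for success}

An individual with edge-weighted average payoff $f$ has reproductive rate $1+\delta f$. In each update, a uniformly chosen vertex copies a neighbor, selected in proportion to edge weight times reproductive rate. There is no further mutation. Let $\rho_\A$ and $\rho_\B$ be the fixation probabilities of a single uniformly placed mutant of each type. We call A \emph{favored} if $\rho_\A-\rho_\B$ has positive derivative at $\delta=0$.

By \cite[Appendices E--G]{Allen}, the donor strategy in the donation game is favored if and only if $b(t_3-t_1)>ct_2$. In game \eqref{eq:game}, A is favored if and only if $\sigma a+b>c+\sigma d$. The two coefficients are
\begin{equation}
\label{eq:sigma}
\left(\frac bc\right)^*=\frac1R,\qquad \sigma=\frac{1+R}{1-R},\qquad\text{where}\quad R=\frac{t_3-t_1}{t_2}.
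\end{equation}
Since $N\geq3$, some vertex has $p_i<1$. This gives $t_2>0$ and, by \eqref{eq:t}, $R<1$.

\section{Remeeting times of neighboring vertices}

Our first step is a Harnack-type inequality, which bounds a remeeting time from below by its neighborhood average.

\begin{lemma}
\label{lem:harnack}
At every vertex $i$ of an unweighted graph,
\[
\tau_i\;\geq\;\frac43+\lambda_i\,(P\tau)_i,\qquad\text{where}\quad\lambda_i=\frac12-\frac1{6k_i}.
\]
\end{lemma}

\begin{proof}
For any vertices $i,j$, the triangle inequality \eqref{eq:triangle} gives
\begin{equation}
\label{eq:onestep}
\sum_vp_{jv}\tau_{iv}\geq\sum_vp_{jv}(\tau_{jv}-\tau_{ij})=\tau_j-1-\tau_{ij}.
\end{equation}
Applying this to both sums in \eqref{eq:recur} yields
\begin{equation}
\label{eq:quarter}
\tau_{ij}\geq\frac{\tau_i+\tau_j}{4}\qquad(i\neq j).
\end{equation}
Now let $j\sim i$. In \eqref{eq:recur}, bound the first sum by \eqref{eq:quarter} and the second by \eqref{eq:onestep}:
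\[
3\tau_{ij}\geq1+\tau_j+\frac1{4k_i}\sum_{v\sim i,\;v\neq j}(\tau_v+\tau_j).
\]
Averaging over the $k_i$ neighbors $j$, we obtain
\[
3(\tau_i-1)\geq1+(P\tau)_i+\frac{k_i-1}{2k_i}(P\tau)_i,
\]
which rearranges to the claim.
\end{proof}

\section{Bounds on $(b/c)^*$ and $\sigma$}

Throughout this section the graph is unweighted and $M\geq3$. The number $r$ of Eq.~\eqref{eq:r} satisfies $r\geq2$ and $W=r(r+1)$. Our goal is to show that $t_2+r(t_3-t_1)\geq0$.

\subsection{Vertex scores}

Put $x_i=r/k_i$, and define the \emph{score} of vertex $i$ by
\[
s_i=1+rp_i-\frac{2k_i}{r}=1+(Px)_i-\frac2{x_i}.
\]
Since $(r+1)\pi_i=k_i/r$, Eqs.~\eqref{eq:t} and \eqref{eq:kac} give
\begin{equation}
\label{eq:scores}
t_2+r(t_3-t_1)=\sum_i\pi_i\tau_i\big(1+rp_i-2(r+1)\pi_i\big)=\frac1W\sum_ik_i\tau_is_i.
\end{equation}
Call $i$ a \emph{hub} if $k_i>r$, and \emph{ordinary} otherwise. Let $\Hubs$ be the set of hubs and $\Ord$ the set of ordinary vertices. Thus $x_i<1$ on $\Hubs$ and $x_i\geq1$ on $\Ord$.

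\begin{lemma}
\label{lem:ordinary}
Every ordinary vertex has $s_i\geq0$. Equality is possible only if the graph is complete.
\end{lemma}

\begin{proof}
We have $\sum_{j\sim i}k_j\leq W-k_i$. The Cauchy--Schwarz inequality then gives $p_i\geq k_i/(W-k_i)$, so
\[
s_i\geq1+\frac{rk_i}{W-k_i}-\frac{2k_i}r=\frac{(r-k_i)(W-2k_i)}{r(W-k_i)}.
\]
Here $r-k_i\geq0$ and $W-2k_i\geq r^2-r>0$. If $s_i=0$, then $k_i=r$ and $i$ is adjacent to every other vertex. In that case $N=r+1$ and $W=N(N-1)$, so the graph is complete.
\end{proof}

\subsection{Transfers to hubs}
\label{sec:transfers}

Fix a hub $h$, and let $S$ be its set of neighbors. Define
\[
\kappa=\frac{k_h}{r}>1,\qquad \bar x=2\kappa-\frac12,\qquad z_i=\min(x_i,\bar x),\qquad
\epsilon=\begin{cases}0&\text{if }\kappa\leq3/2,\\1&\text{if }\kappa>3/2.\end{cases}
\]
The \emph{transfer function} $u=u^h$ is the solution of
\begin{equation}
\label{eq:u}
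u_i=\begin{cases}\frac12\big(z_i+\epsilon\,(Pu)_i\big)&i\in S\cap\Ord,\\0&\text{otherwise.}\end{cases}
\end{equation}
The right-hand side is a contraction in the maximum norm, and it preserves the set of functions with values in $[0,\bar x]$. So $u$ exists, is unique, and satisfies $0\leq u\leq\bar x$. If $\epsilon=0$, then $u\leq\bar x/2$.

Hub $h$ will use the portion $\tau_hu^h_i/r$ of the weight $\tau_i$ in \eqref{eq:scores}. The next lemma shows that all hubs can do so at once.

\begin{lemma}
\label{lem:afford}
Every ordinary vertex $i$ satisfies $\sum_{h\in\Hubs}\tau_hu_i^h\leq r\tau_i$.
\end{lemma}

\begin{proof}
Fix a hub $h$ and write $\psi=u^h/r$ and $\eta=\pi_h$. We first show that
\begin{equation}
\label{eq:sub}
\psi_i\leq\frac43\eta^2+\lambda_i\big(p_{ih}+(P\psi)_i\big)\qquad(i\in\Ord).
\end{equation}
This is clear if $i\notin S$. For $i\in S\cap\Ord$, put
\[
g=p_{ih}=\frac1{k_i},\qquad\gamma=\frac{\bar x}r,\qquad g'=\min(g,\gamma),\qquad q=(P\psi)_i.
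\]
Since $\psi\leq\gamma$ and $\psi_h=0$, we have $0\leq q\leq\gamma(1-g)$. By \eqref{eq:u}, $\psi_i\leq(g'+q)/2$. As $\lambda_i=1/2-g/6$, inequality \eqref{eq:sub} follows if
\begin{equation}
\label{eq:sub2}
g(g+q)-3(g-g')\leq8\eta^2.
\end{equation}
The left-hand side of \eqref{eq:sub2} is at most $g'(g'+q)$. This is trivial if $g=g'$. Otherwise $g,g',q\leq1$, and
\[
g(g+q)-g'(g'+q)=(g-g')(g+g'+q)\leq3(g-g').
\]
Moreover $g'+q\leq\gamma+\gamma(1-g')$, so
\[
g'(g'+q)\leq\gamma g'(2-g')\leq\min(2\gamma^2,\gamma).
\]
From $\kappa=(r+1)\eta$ we get $\gamma=2\eta+(2\eta-1/2)/r$. If $\eta\leq1/4$, then $\gamma\leq2\eta$ and $2\gamma^2\leq8\eta^2$. If $\eta>1/4$, then $r\geq2$ gives
\[
\gamma\leq3\eta-\frac14=8\eta^2-\frac{(4\eta-1)(8\eta-1)}4\leq8\eta^2.
\]
This proves \eqref{eq:sub2}, and hence \eqref{eq:sub}.

Now let $f=\sum_{h\in\Hubs}\tau_hu^h/r$, which vanishes on $\Hubs$. Multiply \eqref{eq:sub} by $\tau_h$ and sum over hubs. Since $\sum_{h\in\Hubs}\pi_h^2\tau_h\leq1$ by \eqref{eq:kac},
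\[
f_i\leq\frac43+\lambda_i\bigg(\sum_{h\in\Hubs}p_{ih}\tau_h+\sum_{j\in\Ord}p_{ij}f_j\bigg)\qquad(i\in\Ord).
\]
Subtracting the inequality of Lemma \ref{lem:harnack} gives
\[
f_i-\tau_i\leq\lambda_i\sum_{j\in\Ord}p_{ij}(f_j-\tau_j)\qquad(i\in\Ord).
\]
Because $0<\lambda_i<1/2$, the maximum of $f-\tau$ over $\Ord$ cannot be positive.
\end{proof}

\subsection{The balance at a hub}

It remains to show that the transfers outweigh any negative score of the hub. This statement no longer involves coalescence times.

\begin{lemma}
\label{lem:balance}
For every hub $h$,
\[
\Phi_h:=rk_hs_h+\sum_{i\in\Ord}k_iu^h_is_i>0.
\]
\end{lemma}

\begin{proof}
We keep the notation of Section \ref{sec:transfers}, and now write $q_j=(Pu)_j$. We bound $\Phi_h$ by a sum over the neighbors of $h$, turn this into a sum over edges, and then examine each kind of edge.

\emph{Step 1: a sum over neighbors.} Since $k_jx_j=r$, we have $\sum_{j\in S}k_jx_j=\kappa r^2$. Therefore
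\[
rk_hs_h=(\kappa-2\kappa^2)r^2+r\sum_{j\in S}x_j
=2\kappa^2r^2+\sum_{j\in S}k_j\big(x_j^2-(4\kappa-1)x_j\big).
\]
Exchanging the order of summation and keeping only $j\in S\cup\{h\}$, we also have
\[
\sum_ik_iu_i(Px)_i=\sum_jk_jx_jq_j\geq\sum_{j\in S}k_jx_jq_j+\frac1\kappa\sum_{j\in S}u_j.
\]
Finally, $r^2=2M-r$ gives $2\kappa^2r^2=4\kappa^2M-2\kappa k_h$. Combining these three facts,
\begin{equation}
\label{eq:vertexsum}
\Phi_h\geq4\kappa^2M+\sum_{j\in S}\Big(\frac{u_j}\kappa-2\kappa\Big)+\sum_{j\in S}k_jV_j,
\end{equation}
where
\begin{equation}
\label{eq:V}
V_j=x_j^2+x_jq_j-(4\kappa-1)x_j+u_j\Big(1-\frac2{x_j}\Big).
\end{equation}

\emph{Step 2: a sum over edges.} Write $y_j=2u_j$. We claim that $V_j\geq\alpha_j+\beta_jq_j$ for $j\in S$, with the following coefficients:
\[
\begin{array}{l|c|c}
&\alpha_j&\beta_j\\ \hline
j\in S\cap\Hubs&2-4\kappa&1\\[1mm]
j\in S\cap\Ord,\ \epsilon=0&y_j^2-(4\kappa-\frac32)y_j-1&y_j\\[1mm]
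j\in S\cap\Ord,\ \epsilon=1&y_j^2-(4\kappa-\frac32)y_j-1&4\kappa-2-y_j
\end{array}
\]

Suppose $j$ is a hub. Then $u_j=0$ and
\[
V_j-(2-4\kappa+q_j)=(1-x_j)(4\kappa-2-x_j-q_j).
\]
As $x_j<1$, this is nonnegative provided $q_j\leq4\kappa-3$. If $\epsilon=0$, then $q_j\leq\kappa-1/4$ and $\kappa>1$. If $\epsilon=1$, then $q_j\leq2\kappa-1/2$ and $\kappa>3/2$. The proviso holds in both cases.

Suppose $j$ is ordinary. With $u_j$ and $q_j$ held fixed, expression \eqref{eq:V} is nondecreasing in $x_j$ for $x_j\geq\bar x$. So replacing $x_j$ by $z_j$ does not increase it. Since $y_j=z_j+\epsilon q_j$ and $z_j\geq1$,
\[
u_j\Big(1-\frac2{z_j}\Big)=\frac{y_j}2-1-\frac{\epsilon q_j}{z_j}\geq\frac{y_j}2-1-\epsilon q_j.
\]
Thus
\[
V_j\geq z_j(z_j+q_j-4\kappa+1)+\frac{y_j}2-1-\epsilon q_j.
\]
Substituting $z_j=y_j-\epsilon q_j$ gives the last two rows of the table.

Set $\alpha_j=\beta_j=0$ for $j\notin S$, including $j=h$. For each edge $\{i,j\}$, define
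\[
E_{ij}=4\kappa^2+\alpha_i+\alpha_j+\beta_iu_j+\beta_ju_i.
\]
Because $k_j(\alpha_j+\beta_jq_j)=\sum_{i\sim j}(\alpha_j+\beta_ju_i)$, inequality \eqref{eq:vertexsum} implies
\begin{equation}
\label{eq:edgesum}
\Phi_h\geq\sum_{j\in S}\Big(E_{hj}+\frac{u_j}\kappa-2\kappa\Big)+\sum_{\text{edges }\{i,j\}\not\ni h}E_{ij}.
\end{equation}

\emph{Step 3: edges at $h$.} Each term of the first sum in \eqref{eq:edgesum} is positive. If $j$ is a hub, the term equals $2(2\kappa-1)(\kappa-1)>0$. If $j$ is ordinary, put $\omega=3/4+1/(4\kappa)\in(0,1)$. The term then equals
\[
y_j^2-2(2\kappa-\omega)y_j+4\kappa^2-2\kappa-1=(y_j-2\kappa+\omega)^2+\kappa-\omega^2>0.
\]

\emph{Step 4: all other edges.} We check that $E_{ij}\geq0$ in each case.
\begin{enumerate}
\item Neither end is in $S$. Then $E_{ij}=4\kappa^2$.

\item Only $j$ is in $S$. If $j$ is a hub, $E_{ij}=(2\kappa-1)^2+1$. If $j$ is ordinary,
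\[
E_{ij}=\Big(y_j-2\kappa+\frac34\Big)^2+3\kappa-\frac{25}{16}>0.
\]

\item Both ends are hubs in $S$. Then $E_{ij}=4(\kappa-1)^2$.

\item Both ends are in $S$, with $i$ a hub and $j$ ordinary. Then $E_{ij}=(y_j-2\kappa+1)^2$.

\item Both ends are in $S\cap\Ord$, and $\epsilon=1$. With $\bar y=(y_i+y_j)/2$,
\begin{align*}
E_{ij}&=4\kappa^2-2+y_i^2-y_iy_j+y_j^2-(4\kappa-1)\bar y\\
&\geq4\kappa^2-2+\bar y^2-(4\kappa-1)\bar y\;\geq\;2\kappa-\frac94.
\end{align*}
This is positive because $\kappa>3/2$.

\item Both ends are in $S\cap\Ord$, and $\epsilon=0$. Now $y_i=z_i\geq1$ and $y_j=z_j\geq1$. Write $\bar y=(y_i+y_j)/2=1+e$ and $\kappa=1+D$, so that $e\geq0$ and $0<D\leq1/2$. Then
\begin{align*}
E_{ij}&=4\kappa^2-2+y_i^2+y_iy_j+y_j^2-(8\kappa-3)\bar y\\
&\geq4\kappa^2-2+3\bar y^2-(8\kappa-3)\bar y\\
&=3(D-e)^2+D^2+e(1-2D)\;\geq\;0.
\end{align*}
\end{enumerate}
Since $S$ is nonempty, \eqref{eq:edgesum} gives $\Phi_h>0$.
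\end{proof}

\subsection{The complete graph is extremal}

\begin{theorem}
\label{thm:main}
Let $G$ be a connected unweighted graph without self-loops, with $M\geq3$ edges, and define $r$ by Eq.~\eqref{eq:r}. Then
\[
t_2+r(t_3-t_1)\geq0,\qquad\text{equivalently}\qquad\sigma\geq\frac{r-1}{r+1},
\]
with equality if and only if $G$ is complete. In particular, if $(b/c)^*$ is negative, then $(b/c)^*\leq-r$.
\end{theorem}

\begin{proof}
Suppose $G$ has a hub. Ordinary vertices have nonnegative scores by Lemma \ref{lem:ordinary}, so Lemmas \ref{lem:afford} and \ref{lem:balance} give
\[
r\sum_ik_i\tau_is_i\;\geq\;\sum_{h\in\Hubs}\tau_h\,rk_hs_h+\sum_{i\in\Ord}k_is_i\sum_{h\in\Hubs}\tau_hu_i^h
\;=\;\sum_{h\in\Hubs}\tau_h\Phi_h\;>\;0.
\]
If $G$ has no hub, Lemma \ref{lem:ordinary} shows that the same sum is nonnegative, and positive unless $G$ is complete. On a complete graph, $k_i=r$ and $p_i=1/r$, so all scores vanish. The first inequality and its equality case now follow from \eqref{eq:scores}. That inequality says $R\geq-1/r$, and \eqref{eq:sigma} gives the remaining statements.
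\end{proof}

\begin{corollary}
\label{cor:games}
Let $G$ be a connected unweighted graph without self-loops.
\begin{enumerate}
\item[(a)] If $N\geq4$, then $\sigma>1-\sqrt{2/N}$, and spite is favored in the donation game only if $|b|/c>\sqrt{2N}-1$.
\item[(b)] Suppose $a\geq d$ in game \eqref{eq:game}. If $\A$ is favored on the complete graph with $n\geq3$ vertices, and $M\geq\binom n2$, then $\A$ is favored on $G$.
\item[(c)] If $a\geq d$ and $a+b>c+d$ in game \eqref{eq:game}, then $\A$ is favored on $G$ whenever $N\geq4$ and $N\geq2(a-d)^2/(a+b-c-d)^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), connectedness gives $M\geq N-1\geq3$. Hence $(r+1)^2=2M+r+1>2N$, and Theorem \ref{thm:main} applies. For (b) and (c), note that A is favored when $\sigma(a-d)+b-c>0$, and that this expression is nondecreasing in $\sigma$. In (b) we have $r\geq n-1$, so $\sigma$ is at least its value $1-2/n$ on the complete graph. Part (c) is immediate if $a=d$, and follows from (a) otherwise.
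\end{proof}

\section{Examples}

\subsection{A clique joined to a star}

Take a complete graph on $n$ vertices and a disjoint star with $\ell$ leaves. Join the center of the star to one vertex of the clique. The resulting unweighted graph $Q_{n,\ell}$ has $N=n+\ell+1$ and $W=n(n-1)+2\ell+2$. Other graphs assembled from cliques and stars are solved in Ref.~\cite{Conjoining}. What matters here is the scaling, in which the star is quadratically larger than the clique.

\begin{theorem}
\label{thm:cliquestar}
Let $n\to\infty$ with $\ell/n^2\to\xi\in(0,1/10)$. Then on $Q_{n,\ell}$,
\[
\frac1n\left(\frac bc\right)^*\longrightarrow-\frac{1+6\xi}{1-10\xi}.
\]
In particular, for $n=\lfloor6\sqrt N\rfloor$ and $\ell=N-n-1$, as $N\to\infty$,
\[
\left(\frac bc\right)^*\sim-\frac{126}{13}\sqrt N,\qquad 1-\sigma\sim\frac{13}{63\sqrt N}.
\]
\end{theorem}

\begin{proof}
There are four kinds of vertex: the center H of the star, its leaves L, the clique vertex J adjacent to H, and the other $n-1$ clique vertices K. Their degrees are $\ell+1$, $1$, $n$ and $n-1$. We write $\tau_{\rK\rK'}$ and $\tau_{\rL\rL'}$ for two distinct vertices of the same kind. The remeeting times are
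\begin{align*}
\tau_\rH&=1+\frac{\ell\tau_{\rH\rL}+\tau_{\rH\rJ}}{\ell+1},&
\tau_\rL&=1+\tau_{\rH\rL},\\
\tau_\rK&=1+\frac{(n-2)\tau_{\rK\rK'}+\tau_{\rJ\rK}}{n-1},&
\tau_\rJ&=1+\frac{(n-1)\tau_{\rJ\rK}+\tau_{\rH\rJ}}{n}.
\end{align*}
The recurrence \eqref{eq:recur} gives $\tau_{\rL\rL'}=1+\tau_{\rH\rL}$ and, after simplification,
\begin{align}
\label{eq:HL}
(\ell+3)\tau_{\rH\rL}&=3\ell+1+\tau_{\rJ\rL},\\
\label{eq:KK}
2\tau_{\rK\rK'}&=n-1+\tau_{\rJ\rK},\\
\label{eq:JK}
\frac n{n-1}\,\tau_{\rJ\rK}&=2+\frac{(n-2)\tau_{\rK\rK'}+\tau_{\rH\rK}}n.
\end{align}

We first bound the orders of magnitude. Identity \eqref{eq:kac} reads $\sum_ik_i^2\tau_i=W^2$, and $W/n^2\to1+2\xi$. Hence $\tau_\rH=O(1)$ and $\tau_\rK=O(n)$. It follows that $\tau_{\rH\rL}=O(1)$, $\tau_{\rH\rJ}=O(n^2)$ and $\tau_{\rK\rK'}=O(n)$. Eq.~\eqref{eq:KK} then gives $\tau_{\rJ\rK}=O(n)$. Consequently $\tau_\rJ=O(n)$ and $\tau_\rL=O(1)$.

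Let $T=\tau_{\rH\rJ}/n^2$, which is bounded. By the triangle inequality, both $\tau_{\rJ\rL}$ and $\tau_{\rH\rK}$ equal $Tn^2+O(n)$. Eq.~\eqref{eq:HL} gives $\tau_{\rH\rL}=3+T/\xi+o(1)$. Eq.~\eqref{eq:JK} gives $\tau_{\rJ\rK}=\tau_{\rK\rK'}+Tn+O(1)$, and so $\tau_{\rK\rK'}=(1+T)n+O(1)$ by \eqref{eq:KK}. Therefore
\[
\tau_\rH=4+\frac{2T}\xi+o(1),\qquad\tau_\rK=(1+T)n+O(1).
\]
Dividing $\sum_ik_i^2\tau_i=W^2$ by $n^4$, we find
\[
(1+T)+(4\xi^2+2\xi T)=(1+2\xi)^2+o(1),\qquad\text{so}\qquad T\to\frac{4\xi}{1+2\xi}.
\]

Finally we evaluate \eqref{eq:t}. The quantity $k_ip_i$ equals $1+O(1/n)$ at K and J, $\ell+1/n$ at H, and $1/(\ell+1)$ at L. Thus
\[
\sum_ik_i\tau_i=(1+T)n^3+O(n^2),\qquad\sum_ik_i\tau_ip_i=\big(1+4\xi+3T+o(1)\big)n^2.
\]
Dividing by $W$ and inserting the limit of $T$ gives
\[
\frac{t_2}n\to\frac{1+6\xi}{(1+2\xi)^2},\qquad t_3-t_1\to-\frac{1-10\xi}{(1+2\xi)^2}.
\]
This proves the first claim. The second is the case $\xi=1/36$, together with $1-\sigma=-2R/(1-R)$.
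\end{proof}

Theorem \ref{thm:cliquestar} and Corollary \ref{cor:games}(a) together establish \eqref{eq:order}.

\subsection{Weighted fans}
\label{sec:fan}

Take $m$ central vertices and an even number $\ell$ of peripheral vertices. Pair up the peripheral vertices by edges of weight $1$. Join every central vertex to every peripheral vertex by an edge of weight $\Lambda$. The ceiling fan of Ref.~\cite{Allen} is the case $m=\Lambda=1$.

\begin{theorem}
\label{thm:fan}
For every $\Lambda>2$ there is an $m$ such that, as $\ell\to\infty$, the critical ratio $(b/c)^*$ of this graph converges to a finite negative limit. For $\Lambda=3$ and $m=1$, the limit is $-1152/19$.
\end{theorem}

\begin{proof}
Denote central vertices by H and peripheral vertices by L. Let $\theta=m\Lambda/(m\Lambda+1)$ be the probability that a walk steps from the periphery to the center. Then
\[
\pi_\rH=\frac\theta{m(1+\theta)},\quad\pi_\rL=\frac1{\ell(1+\theta)},\quad p_\rH=\frac\theta m,\quad p_\rL=(1-\theta)^2+\frac\theta\ell.
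\]
By \eqref{eq:recur}, two paired vertices have coalescence time $1+\theta\tau_{\rH\rL}$. Hence
\[
\tau_\rH=1+\tau_{\rH\rL},\qquad\tau_\rL=(2-\theta)(1+\theta\tau_{\rH\rL})\leq2\tau_\rH.
\]
Identity \eqref{eq:kac} becomes $\theta^2\tau_\rH/m+\tau_\rL/\ell=(1+\theta)^2$. So both remeeting times are bounded in $\ell$, and as $\ell\to\infty$ they converge to
\[
\hat\tau_\rH=\frac{m(1+\theta)^2}{\theta^2},\qquad\hat\tau_\rL=(2-\theta)(1-\theta+\theta\hat\tau_\rH).
\]
Both limits are at least $4$. By \eqref{eq:t},
\[
t_2\to\frac{\theta\hat\tau_\rH+\hat\tau_\rL}{1+\theta}-2>0,\qquad
t_3-t_1\to(1-\theta)\left(\frac{(1-\theta)\hat\tau_\rL}{1+\theta}-1\right).
\]
As $m\to\infty$, we have $\theta\to1$, $m(1-\theta)\to1/\Lambda$ and $\hat\tau_\rL/m\to4$. The large bracket therefore tends to $2/\Lambda-1<0$, and any sufficiently large fixed $m$ has the required property.

For $\Lambda=3$ and $m=1$, we have $\theta=3/4$, $\hat\tau_\rH=49/9$ and $\hat\tau_\rL=65/12$. Then $t_2\to24/7$ and $t_3-t_1\to-19/336$, whose ratio is $-1152/19$.
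\end{proof}

\begin{thebibliography}{99}

\bibitem{Tarnita} C.~E. Tarnita, H.~Ohtsuki, T.~Antal, F.~Fu and M.~A. Nowak. Strategy selection in structured populations. \emph{Journal of Theoretical Biology} 259:570--581, 2009.

\bibitem{Allen} B.~Allen, G.~Lippner, Y.-T. Chen, B.~Fotouhi, N.~Momeni, S.-T. Yau and M.~A. Nowak. Evolutionary dynamics on any population structure. \emph{Nature} 544:227--230, 2017. Appendix references are to arXiv:1605.06530, where the question on $\sigma$ closes Appendix H.

\bibitem{Lieberman} E.~Lieberman, C.~Hauert and M.~A. Nowak. Evolutionary dynamics on graphs. \emph{Nature} 433:312--316, 2005.

\bibitem{Ohtsuki} H.~Ohtsuki, C.~Hauert, E.~Lieberman and M.~A. Nowak. A simple rule for the evolution of cooperation on graphs and social networks. \emph{Nature} 441:502--505, 2006.

\bibitem{Hamilton} W.~D. Hamilton. Selfish and spiteful behaviour in an evolutionary model. \emph{Nature} 228:1218--1220, 1970.

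\bibitem{Patel} M.~Patel, S.~A. West and J.~M. Biernaskie. Kin discrimination, negative relatedness, and how to distinguish between selfishness and spite. \emph{Evolution Letters} 4:65--72, 2020.

\bibitem{Taylor} P.~D. Taylor, T.~Day and G.~Wild. Evolution of cooperation in a finite homogeneous graph. \emph{Nature} 447:469--472, 2007.

\bibitem{Chen} Y.-T. Chen. Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs. \emph{Annals of Applied Probability} 23:637--664, 2013.

\bibitem{Isothermal} B.~Allen, G.~Lippner and M.~A. Nowak. Evolutionary games on isothermal graphs. \emph{Nature Communications} 10:5107, 2019. arXiv:1903.10478.

\bibitem{Community} B.~Fotouhi, N.~Momeni, B.~Allen and M.~A. Nowak. Evolution of cooperation on large networks with community structure. \emph{Journal of the Royal Society Interface} 16:20180677, 2019.

\bibitem{deCaen} D.~de Caen. An upper bound on the sum of squares of degrees in a graph. \emph{Discrete Mathematics} 185:245--248, 1998.

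\bibitem{Conjoining} B.~Fotouhi, N.~Momeni, B.~Allen and M.~A. Nowak. Conjoining uncooperative societies facilitates evolution of cooperation. \emph{Nature Human Behaviour} 2:492--499, 2018. arXiv:1805.12215.

\bibitem{Stanley} R.~P. Stanley. A bound on the spectral radius of graphs with $e$ edges. \emph{Linear Algebra and its Applications} 87:267--269, 1987.

\end{thebibliography}

\end{document}
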